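# On Elementary Bounds for the Number of Local Minima in the Multidimensional Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multidimensional Assignment Problem (MAP) is often solved by local search, which makes the number of its local minima a quantity of interest. Grundel, Krokhmal, Oliveira and Pardalos bounded the expected number of 2-exchange local minima from both sides, for $d\ge3$ dimensions and iid normal costs, by comparing Gaussian covariance matrices. We obtain the same bounds by writing the probability of local optimality as the mean of a product of powers of uniform random variables. The arithmetic–geometric mean inequality gives the upper bound, and monotonicity gives the lower bound. This proof is valid for iid costs with any continuous distribution. So is its extension to the lower bound for exchanges of exactly $p$ elements. The upper bounds for $p\ge3$ are also proved, for normal costs and still by Gaussian comparison.

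**Keywords:** Multidimensional Assignment Problem, Random Costs, Local Minima, Harris Inequality.

## 1 Introduction

In the axial multidimensional assignment problem (MAP) with $d$ dimensions and $n$ elements per dimension, every tuple $(i_1,\dots,i_d)\in\{1,\dots,n\}^d$ has a cost $c_{i_1\cdots i_d}$. A feasible solution is a set of $n$ tuples that uses each element exactly once in each position, and a solution of least total cost is sought:

$$\min_{\pi_2,\dots,\pi_d}\ \sum_{r=1}^n c_{r,\pi_2(r),\dots,\pi_d(r)}.$$

Here $\pi_2,\dots,\pi_d$ are permutations of $\{1,\dots,n\}$, so there are $(n!)^{d-1}$ feasible solutions.

Local search for the MAP commonly uses the *2-exchange*, in which two tuples swap their entries in one position. Let $M_2$ be the number of solutions that no such move improves. The main theorem of Grundel et al. (2007, Theorem 2) states that, for $n\ge3$, $d\ge3$ and independent identically distributed (iid) normal costs,

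$$\frac{(n!)^{d-1}}{(d+1)^{n(n-1)/2}}\ \le\ \mathbb E[M_2]\ \le\ \frac{2\,(n!)^{d-1}}{n(n-1)d+2}.\tag{1}$$

Their proof computes the covariance matrix of the cost differences between a solution and its neighbors. It then constructs two comparison matrices, applies the inequality of Slepian (1962) to each, and evaluates the results by an integral formula for equicorrelated normal vectors. Their experiments suggest that (1) also holds for uniform and exponential costs. MAP landscapes have been studied further, for instance by Kammerdiner et al. (2021), but we know of no other proof of (1).

We give a proof of (1) that needs none of these Gaussian steps and covers every continuous cost distribution. It starts by conditioning on the costs that a fixed solution uses. This device is well known. Pittel (1989, 2017) applied it to stable and exchange-stable matchings. Closest to our setting, Manthey and van Rhijn (2024, proof of Lemma 4.1) applied it to chord-disjoint 2-changes of a traveling salesman tour with uniform weights, and went on to estimate a Gaussian orthant probability. The observation that shortens the proof of (1) is that the conditional probabilities need never be computed: each is itself a uniform random variable, and they all decrease as the fixed costs increase. The second property is exploited through the inequality of Harris (1960), whose short standard proof is included.

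Section 2 sets up the notation and derives a product formula for $\mathbb E[M_2]$. Section 3 reads off the case $n=2$. The proof of (1) is completed in Section 4.1, and Section 4.2, which is not needed for (1), treats larger neighborhoods. Theorems 1–3 below contain the theorems with the same numbers in Grundel et al. (2007).

## 2 Exchange neighborhoods and the probability of a local minimum

Throughout, $n\ge2$, $d\ge3$, and the costs are iid with a continuous distribution function.

For $2\le p\le n$, the neighborhood $\mathcal N_p^*$ of a solution consists of the solutions obtained by choosing a position $q$ and applying to the entries in that position a permutation $\pi$ that moves exactly $p$ elements. A solution is a *local minimum* if none of its neighbors costs less. We write $M_p^*$ for the number of local minima, so that $M_2=M_2^*$.

Relabeling the elements in each dimension carries any solution to the diagonal solution $\{1\cdots1,\dots,n\cdots n\}$. It preserves both the neighborhoods and the joint distribution of the costs. Hence

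$$\mathbb E[M_p^*]=(n!)^{d-1}P_p,\tag{2}$$

where $P_p$ is the probability that the diagonal solution is a local minimum with respect to $\mathcal N_p^*$.

Put $X_r=c_{r\cdots r}$. For $r\ne s$, let $Y^q_{rs}$ be the cost of the tuple with $s$ in position $q$ and $r$ everywhere else. Since $d\ge3$, this tuple determines $r$ as its repeated entry, and therefore also $s$ and $q$. Thus *the variables $X_r$ and $Y^q_{rs}$ are distinct cost coefficients, and so they are iid.*

**Proposition 1** *Let $G(t)=\mathbb P[X_1+X_2\ge t]$ and $U_{rs}=G(X_r+X_s)$ for $r<s$. Then each $U_{rs}$ is uniform on $[0,1]$, and*

$$P_2=\mathbb E\Big[\prod_{r<s}U_{rs}^{\,d}\Big].\tag{3}$$

**Proof:** The sum $X_r+X_s$ has the continuous distribution function $1-G$, so $G(X_r+X_s)$ is uniform. The diagonal solution is a local minimum exactly when

$$Y^q_{rs}+Y^q_{sr}\ \ge\ X_r+X_s\qquad\text{for all } r<s \text{ and } q=1,\dots,d.$$

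No $Y$ appears in two of these inequalities. Given $X_1,\dots,X_n$, they are therefore independent events, and each of the $d$ events belonging to the pair $r<s$ has probability $U_{rs}$. Multiplying and taking expectations gives (3). $\square$

The only integral needed for (1) is $\mathbb E[U^k]=1/(k+1)$, for $U$ uniform on $[0,1]$.

## 3 Expected number of local minima when $n=2$

With two elements per dimension, the product formula gives an exact value.

**Theorem 1** *If $n=2$, $d\ge3$, and the costs are iid and continuous, then $\mathbb E[M_2]=2^{d-1}/(d+1)$.*

**Proof:** By (3), $P_2=\mathbb E[U_{12}^{\,d}]=1/(d+1)$. Now use (2). $\square$

## 4 Bounds on the expected number of local minima for general $n$

For $n\ge3$ the factors in (3) are dependent. They are, however, monotone functions of the same independent variables, so the following classical fact applies.

**Proposition 2 (Harris, 1960)** *Let $V=(V_1,\dots,V_\ell)$ have independent real components. Let $f_1,\dots,f_k:\mathbb R^\ell\to[0,1]$ be Borel functions that are all nonincreasing, or all nondecreasing, in every coordinate. Then $\mathbb E\big[\prod_i f_i(V)\big]\ge\prod_i\mathbb E[f_i(V)]$.*

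**Proof:** A product of such functions is again such a function, so it suffices to treat two functions $f,g$. If $\ell=1$, let $V'$ be an independent copy of $V$ and take expectations in

$$\big(f(V)-f(V')\big)\big(g(V)-g(V')\big)\ge0.$$

If $\ell>1$, apply this case to $V_\ell$ with the other components fixed. The averages of $f$ and $g$ over $V_\ell$ are still monotone in the same direction, and induction on $\ell$ finishes the proof. $\square$

### 4.1 Exchanges of two elements

Let $b=n(n-1)/2$ be the number of pairs $r<s$. The arithmetic–geometric mean inequality, applied to the $b$ numbers $U_{rs}^{\,db}$, gives

$$P_2=\mathbb E\Big[\prod_{r<s}U_{rs}^{\,d}\Big]\ \le\ \frac1b\sum_{r<s}\mathbb E\big[U_{rs}^{\,db}\big]=\frac1{db+1}.$$

Each $U_{rs}^{\,d}$ is a nonincreasing function of $X_1,\dots,X_n$, so Proposition 2 gives

$$P_2=\mathbb E\Big[\prod_{r<s}U_{rs}^{\,d}\Big]\ \ge\ \prod_{r<s}\mathbb E\big[U_{rs}^{\,d}\big]=\frac1{(d+1)^{b}}.$$

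Multiplying by $(n!)^{d-1}$, as in (2), completes the proof of the main result.

**Theorem 2** *If $n\ge2$, $d\ge3$, and the costs are iid with any continuous distribution, in particular any normal distribution, then*

$$\frac{(n!)^{d-1}}{(d+1)^{n(n-1)/2}}\ \le\ \mathbb E[M_2]\ \le\ \frac{2\,(n!)^{d-1}}{n(n-1)d+2}.$$

**Remark 2.1** For fixed $n\ge2$ it follows that $\mathbb E[M_2]^{1/d}\to n!$ as $d\to\infty$. Exponential growth in $d$ therefore holds for all iid continuous costs, including the uniform and exponential costs examined numerically by Grundel et al. (2007).

### 4.2 Exchanges of $p\ge3$ elements

Let $D(p)$ be the number of permutations of $p$ elements without fixed points. Each $p$-element set $A\subseteq\{1,\dots,n\}$ is the set of moved elements for $dD(p)$ neighbors $(q,\pi)$ of the diagonal solution. In all there are $m=dD(p)\binom np$ distinct neighbors. The neighbor $(q,\pi)$ fails to improve on the diagonal solution exactly when

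$$\sum_{r\in A}Y^q_{r,\pi(r)}\ \ge\ \sum_{r\in A}X_r.\tag{4}$$

Given the $X$'s, this event has probability $U_A=G_p\big(\sum_{r\in A}X_r\big)$, where $G_p(t)=\mathbb P[X_1+\dots+X_p\ge t]$. As before, $U_A$ is uniform and is nonincreasing in the $X$'s. Different events (4) may now share a $Y$, but their indicators are all nondecreasing in the $Y$'s. Applying Proposition 2 first to the $Y$'s, with the $X$'s fixed, and then to the $X$'s, we get

$$P_p\ \ge\ \mathbb E\Big[\prod_{|A|=p}U_A^{\,dD(p)}\Big]\ \ge\ \big(dD(p)+1\big)^{-\binom np}.\tag{5}$$

The upper bounds of Grundel et al. (2007) for $p\ge3$ concern normal costs, and their general bound is false for some other distributions (Remark 3.1). For these bounds we keep their method, Slepian's inequality. To make the paper self-contained we prove it, by a kind of argument familiar from the theory of the supermodular order (cf. Müller and Scarsini, 2000). No novelty is claimed for this step.

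Let $Q(\Sigma)$ denote the probability that all components of an $N(\mathbf 0,\Sigma)$ vector are nonpositive.

**Proposition 3 (Slepian, 1962)** *If the covariance matrices $\Sigma,\Sigma'$ have the same positive diagonal and $\Sigma\le\Sigma'$ entrywise, then $Q(\Sigma)\le Q(\Sigma')$.*

**Proof:** For a positive integer $K$, let $\Delta=(\Sigma'-\Sigma)/K$, and let $R$ be the diagonal matrix of row sums of $\Delta$. Start from an $N(\mathbf 0,C)$ vector, where $C$ is any covariance matrix. For every pair $i<j$, add one $N(0,\Delta_{ij})$ variable to component $i$ and another to component $j$, all independently. The covariance matrix becomes $C+R$.

Now replace the two variables of one pair by a single common variable. Given all other variables, the probability that components $i$ and $j$ are both nonpositive changes from a product $uv$ to $\min(u,v)\ge uv$, and the other components are unchanged. Doing this for each pair in turn shows that $Q(C+R)\le Q(C+\Delta+R)$.

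The matrices $C=\Sigma+k\Delta$, $0\le k<K$, are convex combinations of $\Sigma$ and $\Sigma'$, hence covariance matrices. Chaining their inequalities gives $Q(\Sigma+R)\le Q(\Sigma'+R)$. As $K\to\infty$ we have $R\to0$. The variances are positive, so the boundary of the orthant is null for both limiting distributions, and the claim follows. $\square$

Suppose that the costs are normal. Every solution has $n$ tuples, so after shifting and scaling we may take the costs to be standard normal. Let $Z_i$ be the cost of the diagonal solution minus that of its $i$-th neighbor, so that $\operatorname{Var}Z_i=2p$. If neighbors $i\neq j$ share $n-h_{ij}$ tuples, then $\operatorname{Var}(Z_i-Z_j)=2h_{ij}$, that is,

$$\operatorname{Cov}(Z_i,Z_j)=2p-h_{ij}.$$

We always have $h_{ij}\ge2$, because $n-1$ tuples of a solution determine the last one. For $p=3$ we have $h_{ij}\ge3$. Indeed, neighbors with different positions $q$ share none of their three off-diagonal tuples. For neighbors $(q,\pi)$ and $(q,\pi')$, the number $h_{ij}$ counts the points moved by $\pi^{-1}\pi'$, which is an even permutation other than the identity.

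Take $h=2$ for general $p$, or $h=3$ when $p=3$. Let $\xi_0,\dots,\xi_m$ be independent standard normal variables, with distribution function $\Phi$. The variables $\sqrt h\,\xi_i-\sqrt{2p-h}\,\xi_0$, $1\le i\le m$, have variance $2p$ and pairwise covariance $2p-h$. Proposition 3, followed by conditioning on $\xi_0$, yields

$$P_p\ \le\ \int_{-\infty}^{\infty}\Big[\Phi\Big(z\sqrt{(2p-h)/h}\Big)\Big]^m\,d\Phi(z).\tag{6}$$

For $h=p=3$ the integral equals $1/(m+1)$, with $m=dn(n-1)(n-2)/3$. Together, (2), (5) and (6) prove the following statement.

**Theorem 3** *Let $d\ge3$ and $3\le p\le n$. For iid costs with any continuous distribution,*

$$\mathbb E[M_p^*]\ \ge\ \frac{(n!)^{d-1}}{[dD(p)+1]^{\binom np}}.$$

*For iid normal costs, moreover,*

$$\mathbb E[M_p^*]\ \le\ (n!)^{d-1}\int_{-\infty}^{\infty}\big[\Phi(z\sqrt{p-1})\big]^{dD(p)\binom np}\,d\Phi(z),\tag{7}$$

*and*

$$\mathbb E[M_3^*]\ \le\ \frac{3\,(n!)^{d-1}}{n(n-1)(n-2)d+3}.$$

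For $p=2$, the first two bounds are those of Theorem 2.

**Remark 3.1** The bound (7) does not hold for all continuous distributions. Fix $d$, let $p=n$, and give each tuple the cost $-V^T$, where the $V$'s are iid uniform on $[0,1]$. As $T\to\infty$, the most negative of the $n+dn(n-1)$ variables $X_r,Y^q_{rs}$ almost surely outweighs all the others together. No neighbor uses an $X$, and every $Y$ is used by some neighbor. Hence $P_n$ tends to the probability that this variable is an $X$, which is $1/(d(n-1)+1)$.

On the other hand, define $t$ by $1-\Phi(t)=n/m$. Since $m=dD(n)\sim d\,n!/e$, we have $t^2/(n-1)=2\ln n+O(1)$. Splitting the integral in (7) at $t/\sqrt{n-1}$ bounds it by

$$e^{-n}+1-\Phi\big(t/\sqrt{n-1}\big)=O\Big(\frac1{n\sqrt{\ln n}}\Big).$$

So these costs violate (7) if first $n$, and then $T$, is taken large enough.

## 5 Conclusions

For $d\ge3$ and iid continuous costs, the probability that a given solution of the MAP is a 2-exchange local minimum is the mean of a product of powers of uniform variables. Both bounds in the main theorem of Grundel et al. (2007) follow from this formula in one line each, without covariance matrices, Gaussian comparison or the assumption of normality. The same reasoning gives their exact value for $n=2$ and their lower bound for exchanges of exactly $p$ elements. Normality and Slepian's inequality are used only for the upper bounds with $p\ge3$.
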